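\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\cT{\mathcal{T}}
\def\cW{\mathcal{W}}
\def\cX{\mathcal{X}}
\def\feas{\mathrm{feas}}
\def\sgn{\mathrm{sgn}}
\def\supp{\mathrm{supp}}
\def\Arg{\mathrm{Arg}}

\title{Convergence of Penalty Decomposition Methods via Sign Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short direct proof of the convergence theorem of Lu and Zhang for penalty decomposition (PD) methods in $l_0$ minimization. We first observe that Robinson's condition supplies a Slater point of the linearized constraints for each sign pattern of the multipliers. We then insert this point into the inequality that comes from the stopping test of the method. This bounds the multiplier estimates explicitly, and the limit of the same inequality is the first-order optimality condition. Finally, local minimality for convex data follows by comparing supports. The cardinality-constrained and the $l_0$-regularized problem are treated together, under the original hypotheses and with all the original conclusions.
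\end{abstract}

\section{Introduction}

Many estimation problems ask for a solution with few nonzero entries. Compressed sensing, feature selection in logistic regression and the estimation of graphical models are standard examples. Lu and Zhang \cite{LZ} treat them as instances of
\begin{align}
&\min_{x\in\cX}\{f(x):\ g(x)\le 0,\ h(x)=0,\ \|x_J\|_0\le r\}, \label{P1}\\
&\min_{x\in\cX}\{f(x)+\nu\|x_J\|_0:\ g(x)\le 0,\ h(x)=0\}. \label{P2}
\end{align}
Here $\cX\subseteq\R^n$ is closed and convex, the maps $f:\R^n\to\R$, $g:\R^n\to\R^m$ and $h:\R^n\to\R^p$ are continuously differentiable, $J\subseteq\{1,\ldots,n\}$, $r\in\{0,\ldots,|J|\}$ and $\nu\ge0$. Their penalty decomposition (PD) methods move the $l_0$ term to a copy $y$ of $x_J$ and minimize a quadratic penalty function alternately in $x$ and $y$. Their main result is \cite[Theorem 4.4]{LZ} for \eqref{P1}, with the counterpart \cite[Theorem 4.9]{LZ} for \eqref{P2}. It says that accumulation points are feasible and that, under Robinson's condition, the multiplier estimates are bounded and yield first-order optimality conditions in the limit. For convex data it also gives local minimality.

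The central step is the bound on the multipliers. In \cite{LZ} one assumes that they are unbounded, normalizes them, extracts a convergent subsequence, passes to the limit by semicontinuity of the normal cone, and shows that the limiting unit vector is zero. This is the customary route, and the elementary treatment of Lagrange multipliers in \cite{HS} also takes it. Later work on PD methods has mainly changed the algorithm or the setting. Lapucci, Levato and Sciandrone \cite{LLS} study inexact variants when the cardinality bound is the only constraint. Kanzow and Lapucci \cite{KL} allow a general closed set in place of the sparse vectors, and use limiting normal cones to prove stationarity of feasible accumulation points under asymptotic regularity. That hypothesis is itself a statement about passing to the limit, and their theorem does not bound the multipliers.

In this paper we obtain the bound directly. The multiplier estimates have only finitely many sign patterns. Once a pattern is fixed, each equality constraint acts as a single inequality, and the linearized inequalities have a Slater point $\hat x$. Substituting $\hat x$ into the projection inequality gives
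\[
\delta\,\|\text{multipliers}\|_1\ \le\ \nabla f(x^*)^T(\hat x-x^*)+o(1)
\]
with $\delta>0$. This one substitution replaces the argument by contradiction, and no semicontinuity of normal cones is invoked. We also dispense with the closed-form solutions of the $y$-subproblems \cite[Section 3]{LZ}, since changing one coordinate of $y$ gives all that is needed. Nothing is quoted beyond the elementary facts in Subsection \ref{notation}.

The ingredients have a history. Bounding the multipliers of convex inequalities by means of a Slater point is classical and usually credited to Uzawa (see, for example, \cite{NO}); the nonconvex counterpart is due to Gauvin \cite{Ga}. In sparse optimization, \cite[Lemma 2.5]{MKBK} bounds normal vectors by such a test when $0$ is interior to $\cX$ and $g$, $h$ are absent. The signs of multipliers are central to the enhanced Fritz John conditions of Hestenes (see \cite{BO}), and they are used in \cite{AFSS} to analyze the dual sequences of augmented Lagrangian methods. The level-set estimate and the use of the projection inequality below come from \cite{LZ}. Our contribution is the proof obtained by choosing one Slater point for each sign pattern.

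Subsection \ref{notation} fixes the notation. Section \ref{conds} states the optimality conditions and proves two short lemmas about them. Section \ref{method} recalls the PD methods and proves the theorem, and Section \ref{conclude} closes with some remarks.

\subsection{Notation}\label{notation}

For a vector $v$, we write $\supp(v)$ for the set of indices of its nonzero entries, $\|v\|_0$ for their number, and $\|v\|$ and $\|v\|_1$ for its Euclidean and $l_1$ norms. The operations $v^+=\max(v,0)$ and $\sgn(v)$ act entrywise, with $\sgn(0)=0$. The subvector $x_J$ and its copy $y$ lie in $\R^J$, so their entries are indexed by $J$ itself. The Jacobian of $g$ is $g'(x)$, and $\nabla g(x)=g'(x)^T$.

For $x^*\in\cX$, the tangent cone $\cT_\cX(x^*)$ is the closure of $\{t(x-x^*):t>0,\ x\in\cX\}$. The normal cone $\cN_\cX(x^*)$ consists of the vectors $a$ with $a^T(x-x^*)\le0$ for all $x\in\cX$. The projection $\cP_\cX(a)$ is the point $u\in\cX$ characterized by
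\begin{equation}\label{proj}
(a-u)^T(x-u)\le0\qquad\forall x\in\cX.
\end{equation}
We also use the fact that a differentiable convex function lies above its tangent planes.

To treat both problems at once, we write their objective as $f(x)+\theta(x_J)$. For \eqref{P1}, $\theta(y)$ is $0$ if $\|y\|_0\le r$ and $\infty$ otherwise. For \eqref{P2}, $\theta(y)=\nu\|y\|_0$.

\section{First-order optimality conditions}\label{conds}

In this section we recall Robinson's condition and the optimality conditions of \cite{LZ}, and draw one consequence from each. Fix a feasible point $x^*$ and a set $J^*$ with $\supp(x^*_J)\subseteq J^*\subseteq J$. Put $\bar J^*=J\setminus J^*$ and $\cA=\{i:g_i(x^*)=0\}$. Robinson's condition is
\begin{equation}\label{rob}
\left\{\begin{bmatrix} g'(x^*)d-v\\ h'(x^*)d\\ d_{\bar J^*}\end{bmatrix}:\
d\in\cT_\cX(x^*),\ v\in\R^m,\ v_\cA\le0\right\}=\R^m\times\R^p\times\R^{\bar J^*}.
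\end{equation}
The first-order optimality conditions on $(\lambda^*,\mu^*,z^*)\in\R^m\times\R^p\times\R^n$ are
\begin{equation}\label{kkt}
\begin{gathered}
-\nabla f(x^*)-\nabla g(x^*)\lambda^*-\nabla h(x^*)\mu^*-z^*\in\cN_\cX(x^*),\\
\lambda^*_i\ge0,\quad \lambda_i^*g_i(x^*)=0\quad(1\le i\le m),\qquad z_j^*=0\quad(j\notin\bar J^*).
\end{gathered}
\end{equation}

Let $c(x)=(g(x),h(x),x_J)$, and define the closed cone
\[
\cW=\{(\lambda,\mu,\varpi)\in\R^m\times\R^p\times\R^J:\
\lambda\ge0,\ \ \lambda_i=0\ (i\notin\cA),\ \ \varpi_{J^*}=0\}.
\]
If $z^*$ is the extension of $\varpi^*\in\R^J$ by zeros and $w^*=(\lambda^*,\mu^*,\varpi^*)$, then \eqref{kkt} says exactly that
\begin{equation}\label{vi}
w^*\in\cW,\qquad [\nabla f(x^*)+\nabla c(x^*)w^*]^T(x-x^*)\ge0\quad\forall x\in\cX.
\end{equation}

We first show that every sign pattern in $\cW$ has a Slater point.

\begin{lemma}\label{slater}
Suppose that \eqref{rob} holds, and let $s\in\cW$ have entries in $\{-1,0,1\}$. Then there are $\hat x\in\cX$ and $\delta>0$ such that
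\begin{equation}\label{strict}
-s_i\nabla c_i(x^*)^T(\hat x-x^*)>\delta\qquad\text{whenever } s_i\ne0.
\end{equation}
\end{lemma}

\begin{proof}
Write $s=(\lambda,\mu,\varpi)$, and choose $d$, $v$ in \eqref{rob} that produce the vector $-(\lambda,\mu,\varpi_{\bar J^*})$. If $\lambda_i\neq0$, then $\lambda_i=1$ and $i\in\cA$, so $\nabla g_i(x^*)^Td=v_i-1\le-1$. For every other nonzero entry of $s$ we have $\nabla c_i(x^*)^Td=-s_i$. Thus $-s_i\nabla c_i(x^*)^Td\ge1$ whenever $s_i\ne0$. These finitely many numbers stay positive when $d$ is replaced by a sufficiently close vector $t(\hat x-x^*)$ with $t>0$ and $\hat x\in\cX$. Divide by $t$ and take $\delta$ small.
\end{proof}

We next turn to sufficiency for convex data.

\begin{lemma}\label{suff}
Suppose that $f$ and all $g_i$ are convex, $h$ is affine, $J^*=\supp(x^*_J)$, and \eqref{vi} holds. For problem \eqref{P1} assume that $|J^*|=r$. For problem \eqref{P2} assume that $\nu>0$ or $\varpi^*=0$. Then $x^*$ is a local minimizer.
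\end{lemma}

\begin{proof}
By \eqref{vi}, the convex function $f+(w^*)^Tc$ is minimized over $\cX$ at $x^*$, where it equals $f(x^*)$. Hence $f(x^*)\le f(x)+(\varpi^*)^Tx_J$ for every feasible $x$, and it suffices to check that
\[
(\varpi^*)^Tx_J\le\theta(x_J)-\theta(x_J^*)\qquad\text{for $x$ near $x^*$.}
\]
For such $x$ we have $\supp(x_J)\supseteq J^*$. If the two sets are equal, both sides vanish. Otherwise the right side is $\infty$ for \eqref{P1} and at least $\nu$ for \eqref{P2}. The left side tends to $(\varpi^*)^Tx^*_J=0$ as $x\to x^*$, and it is identically zero if $\varpi^*=0$.
\end{proof}

\section{Penalty decomposition methods and their convergence}\label{method}

In this section we state the two PD methods of \cite{LZ} as one scheme and prove its convergence. As in \cite{LZ}, a feasible point $x^\feas$ is assumed to be known, and the minima in the scheme are understood to be attained.

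\subsection{Penalty decomposition method for problems \eqref{P1} and \eqref{P2}}

For $\varrho>0$, $x\in\cX$ and $y\in\R^J$, define
\begin{align*}
q_\varrho(x,y)&=f(x)+\frac\varrho2\left(\|[g(x)]^+\|^2+\|h(x)\|^2+\|x_J-y\|^2\right),\\
\Phi_\varrho(x,y)&=q_\varrho(x,y)+\theta(y).
\end{align*}

\noindent{\bf Penalty decomposition method:}\\[4pt]
The data are tolerances $\epsilon_k>0$, numbers $\varrho_0>0$ and $\sigma>1$, a point $y_0^0$ with $\theta(y_0^0)<\infty$, and a constant
\[
\Upsilon\ge\max\Big\{f(x^\feas)+\theta(x_J^\feas),\ \min_{x\in\cX}\Phi_{\varrho_0}(x,y^0_0)\Big\}.
\]
For $k=0,1,\ldots$, do the following.
\begin{itemize}
\item[1)] For $l=0,1,\ldots$, compute
\[
x^k_{l+1}\in\Arg\min_{x\in\cX}\Phi_{\varrho_k}(x,y^k_l),\qquad
y^k_{l+1}\in\Arg\min_{y\in\R^J}\Phi_{\varrho_k}(x^k_{l+1},y),
\]
until the pair $(x^k,y^k):=(x^k_{l+1},y^k_{l+1})$ passes the test
\begin{equation}\label{stop}
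\|\cP_\cX(x^k-\nabla_xq_{\varrho_k}(x^k,y^k))-x^k\|\le\epsilon_k.
\end{equation}
\item[2)] Put $\varrho_{k+1}=\sigma\varrho_k$.
\item[3)] Put $y_0^{k+1}=y^k$ if $\min_{x\in\cX}\Phi_{\varrho_{k+1}}(x,y^k)\le\Upsilon$, and $y_0^{k+1}=x_J^\feas$ otherwise.
\end{itemize}
{\bf end}

\subsection{Convergence of the method}

The next theorem comprises Theorems 4.4 and 4.9 of \cite{LZ}. (The expressions $y_0^{k+1}:=x^\feas$ and $x^*=y^*$ there are to be read with $x$ restricted to $J$.)

\begin{theorem}\label{main}
Let $\{(x^k,y^k)\}$ be produced by the PD method with $\epsilon_k\to0$, and let $\cX_\Upsilon=\{x\in\cX:f(x)\le\Upsilon\}$ be compact. For problem \eqref{P1}, let $J_k\subseteq J$ be any set of $r$ indices containing $\supp(y^k)$.
\begin{itemize}
\item[(a)] The iterates $(x^k,y^k)$ form a bounded sequence.
\item[(b)] At every accumulation point $(x^*,y^*)$, we have $x_J^*=y^*$ and $x^*$ is feasible. For problem \eqref{P1}, the sets $J_k$ are constant along some subsequence converging to $(x^*,y^*)$.
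\item[(c)] Let $\{(x^k,y^k)\}_{k\in K}$ converge to $(x^*,y^*)$. For \eqref{P1} suppose that $J_k=J^*$ for all large $k\in K$, and for \eqref{P2} put $J^*=\supp(x^*_J)$. If \eqref{rob} holds, then the multiplier estimates
\[
w^k=(\lambda^k,\mu^k,\varpi^k):=\varrho_k\big([g(x^k)]^+,\ h(x^k),\ x_J^k-y^k\big),\qquad k\in K,
\]
are bounded. Each of their accumulation points $(\lambda^*,\mu^*,\varpi^*)$ satisfies \eqref{kkt}, with $z^*$ the extension of $\varpi^*$ by zeros. If in addition $f$ and all $g_i$ are convex, $h$ is affine and, in the case of \eqref{P1}, $\|x^*_J\|_0=r$, then $x^*$ is a local minimizer.
\end{itemize}
\end{theorem}

\begin{proof}
We first prove (a) and (b). Since $\Phi_\varrho(x^\feas,x^\feas_J)\le\Upsilon$ for every $\varrho$, the choice of $y_0^k$ ensures that $\min_{x\in\cX}\Phi_{\varrho_k}(x,y_0^k)\le\Upsilon$. The updates in step 1) never increase $\Phi_{\varrho_k}$, so
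\begin{equation}\label{level}
q_{\varrho_k}(x^k,y^k)\le\Phi_{\varrho_k}(x^k,y^k)\le\Upsilon.
\end{equation}
Thus $x^k$ stays in the compact set $\cX_\Upsilon$, on which $f$ is bounded below. As $\varrho_k\to\infty$, \eqref{level} forces $[g(x^k)]^+$, $h(x^k)$ and $x_J^k-y^k$ to tend to zero. This gives (a), and also $x^*\in\cX$, $g(x^*)\le0$, $h(x^*)=0$ and $x^*_J=y^*$. For \eqref{P1}, one of the finitely many possible sets $J_k$ recurs infinitely often along a subsequence converging to $(x^*,y^*)$. This set contains $\supp(y^*)$, so $\|x^*_J\|_0\le r$, and (b) follows.

We now prove (c), with $k\in K$ large throughout. First, $w^k\in\cW$. Indeed, $\lambda^k\ge0$, and $\lambda_i^k=0$ for $i\notin\cA$ because $g_i(x^k)<0$. For $j\in J^*$, replacing $y^k_j$ by $x^k_j$ does not increase $\theta$: for \eqref{P1} the support stays in $J^*$, and for \eqref{P2} the entry $y_j^k$ is already nonzero. The replacement strictly decreases $q_{\varrho_k}$ unless $y_j^k=x_j^k$. Since $y^k$ minimizes $\Phi_{\varrho_k}(x^k,\cdot)$, we get $\varpi^k_j=0$.

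Let $u^k$ be the projection in \eqref{stop}, so that $u^k\to x^*$. Since $\nabla_xq_{\varrho_k}(x^k,y^k)=\nabla f(x^k)+\nabla c(x^k)w^k$, inequality \eqref{proj} reads
\begin{equation}\label{key}
-\sum_i w_i^k\,\nabla c_i(x^k)^T(x-u^k)\ \le\ [\nabla f(x^k)+u^k-x^k]^T(x-u^k)\qquad\forall x\in\cX.
\end{equation}

There are finitely many sign patterns, so it suffices to bound $w^k$ on each infinite set $K_s=\{k\in K:\sgn(w^k)=s\}$. Such an $s$ lies in $\cW$ because $w^k$ does. Take $\hat x$ and $\delta$ from Lemma \ref{slater}, and put $x=\hat x$ in \eqref{key}. As $w^k_i=s_i|w_i^k|$, \eqref{strict} and continuity show that index $i$ contributes at least $\delta|w_i^k|$ to the left side for large $k\in K_s$. Hence
\begin{equation}\label{bound}
\delta\,\|w^k\|_1\ \le\ \nabla f(x^*)^T(\hat x-x^*)+o(1),\qquad k\in K_s,
\end{equation}
and $\{w^k\}_{k\in K}$ is bounded.

Any accumulation point $w^*$ of this sequence lies in the closed set $\cW$. Passing to the limit in \eqref{key} with $x$ fixed gives \eqref{vi}, which is \eqref{kkt}.

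Finally, for convex data Lemma \ref{suff} applies. For \eqref{P1}, the equality $\|x_J^*\|_0=r$ forces $J^*=\supp(x^*_J)$. For \eqref{P2} with $\nu=0$, step 1) gives $y^k=x_J^k$, so $\varpi^*=0$.
\end{proof}

This completes the proof of the result of \cite{LZ}. The two remarks below are not used in it.

\begin{remark}\rm
The case $\nu=0$ does need its own sentence. Take $\cX=\R$, $J=\{1\}$ and $f(x)=(x-1)^2$, with no $g$ or $h$. Then $x^*=0$ satisfies \eqref{kkt} with $J^*=\emptyset$ and $z^*=2$, but it is not a local minimizer. So the sufficiency result \cite[Theorem 2.4]{LZ} requires $\nu>0$, whereas Theorem \ref{main} holds for all $\nu\ge0$.
\end{remark}

\begin{remark}\rm
Theorem \ref{main} concerns a run in which step 1) always stops. This is automatic when $\cX_\Upsilon$ is compact (compare \cite[Theorems 4.3 and 4.7]{LZ}). Fix $k$, drop it from the notation, and let the inner loop run indefinitely. Its iterates $(x_l,y_l)$ obey \eqref{level}. They are therefore bounded, and $\phi_l=\Phi_\varrho(x_l,y_l)$ decreases to a finite limit. For $x\in\cX$ we have $\phi_{l+1}\le\Phi_\varrho(x,y_l)$, and so
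\[
q_\varrho(x_l,y_l)-q_\varrho(x,y_l)\le\phi_l-\phi_{l+1}\to0.
\]
Thus, at an accumulation point $(\bar x,\bar y)$, the point $\bar x$ minimizes $q_\varrho(\cdot,\bar y)$ over $\cX$. The left side of \eqref{stop} is continuous and vanishes at $(\bar x,\bar y)$, so some inner iterate passes the test.
\end{remark}

\section{Concluding remarks}\label{conclude}

In this paper we derived the multiplier bound and the optimality conditions for both PD methods from the single inequality \eqref{key}. Evaluated at a Slater point it gives the explicit bound \eqref{bound}, and evaluated at an arbitrary point of $\cX$ it gives \eqref{kkt} in the limit.

Robinson's condition enters only through \eqref{strict}, and only for the sign patterns that occur infinitely often. For example, listing an equality constraint twice destroys \eqref{rob} but leaves the proof intact, because the two multiplier estimates have the same sign. On the other hand, while $\cX$ may be any closed convex set, the argument needs the penalized constraints to be finitely many scalar ones, as they are in \eqref{P1} and \eqref{P2}.

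\end{document}
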